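# The Price of an ERM Oracle for Synthesizing Labels

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many agnostic active learners work by completing a data set. For each point of an i.i.d. stream they either pay for the true label or synthesize one. We call such a learner *sound* if, with high probability, all its synthesized labels agree with the best hypothesis $h^*$ in the class $H$. Version space methods [3, 8] are sound because they keep $h^*$ among their candidates.

Beygelzimer, Hsu, Langford and Zhang [5] obtain soundness with no candidate set, from two calls per point to an empirical risk minimization (ERM) oracle. Their label bound has an extra factor of the disagreement coefficient $\theta$ in one term. They also suggest that oracle-based learners can be more aggressive, since they may recover from errors. Later oracle-based algorithms have bounds linear in $\theta$ [6, 14], so the oracle might appear to cost nothing.

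We show that on individual instances it has a polynomial cost, and we determine that cost. Suppose that some sound learner, with full knowledge of a finite class $H$, labels a stream of length $T$ with $q$ expected queries. Allow an oracle-based learner polynomially many calls and $m\le q$ synthesized labels that contradict $h^*$. Up to factors polynomial in $\log(|H|T)$, the number of queries it needs in the worst case is
$$\frac{q^2}{m+\sqrt q}.$$
Thus soundness costs $q^{3/2}$ queries, and the first $\sqrt q$ errors buy nothing. Matching the version space requires tolerating about as many errors as the version space makes queries.

The lower bound already holds against a simple version space learner. On one instance that learner makes $T^{2/3}\,\mathrm{polylog}\,T$ queries, while every sound learner with polynomially many oracle calls makes at least $T/2$. Beating the exponent $3/2$ is also NP-hard for explicit classes with polynomial-time ERM. In the other direction, a new threshold in the algorithm of [5] attains $3/2$, whereas the original threshold has exponent at least $2$. A second algorithm, with a much larger logarithmic overhead, attains the rest of the tradeoff. These results concern learners that label the whole stream. They do not restrict learners that only output a good classifier, such as that of [11].

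Soundness is the streaming form of pointwise-competitive selective classification [18], whose rates are related to $\theta$ in [9]. Minimax rates for streams under Tsybakov noise appear in [13]. The closest earlier work is that of Cao and Krishnamurthy [7] on combinatorial bandits. They give an oracle-efficient elimination method and an inefficient method with a sharper bound. We know of no earlier proof that such a gap is necessary for sound labeling. ERM oracle lower bounds for online prediction appear in [2, 12].

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$, let $H$ be finite, and let $h^*$ minimize the error $\mathrm{err}(h)$ over $H$. Write
$$r(h):=\mathrm{err}(h)-\mathrm{err}(h^*),\qquad \mathrm{Dis}(h,f):=\{x:h(x)\ne f(x)\},\qquad d(h,f):=\Pr[\mathrm{Dis}(h,f)].$$
The *gap* at $x$ is $G(x):=\min\{r(h):h(x)\neq h^*(x)\}$, with $\min\emptyset=\infty$. The disagreement coefficient [10] is $\theta:=\sup_{\rho>0}\rho^{-1}\Pr\big[\bigcup_{h:\,d(h,h^*)\le\rho}\mathrm{Dis}(h,h^*)\big]$.

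The horizon $T\ge2$ is known. In round $t$ the learner sees $x_t$ and either queries $y_t$ or announces a synthesized label. Let $Q_T$ be the number of queries. Over the first $t$ rounds, $M_t(h)$ counts the mistakes of $h$ on the true labels, and $\tilde M_t(h)$ counts its mistakes on the recorded (queried or synthesized) labels. The number of these rounds with input in $\mathrm{Dis}(h,f)$ is $N_t(h,f)$.

A learner is *$(m,\delta)$-sound for $H$* if, for every distribution and each minimizer $h^*$, with probability at least $1-\delta$ at most $m$ synthesized labels differ from $h^*$. *Sound* means $(0,1/16)$-sound. Requiring this only for unique minimizers gives the same notion (cf. [9]), because any minimizer becomes unique after we mix in an arbitrarily small mass of suitable points labeled by it. Our benchmark is
$$q:=1+\inf\{\mathbb E_{\mathcal D}\,Q_T:\text{ learners that are sound for }H\}.$$
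The learner in this infimum may be inefficient and tailored to $H$, $\mathcal D$ and $T$.

The *oracle* accepts examples with nonnegative weights, and optionally hard example constraints. It returns a minimizer of the weighted error (or reports infeasibility), breaking ties by a fixed order on $H$. An *oracle learner* knows an upper bound on $|H|$ and can evaluate returned hypotheses anywhere. It has no other access to $H$.

Throughout, $\delta\le1/16$ and $L:=\lceil c\ln(|H|T/\delta)\rceil$, where $c$ is a sufficiently large absolute constant and $|H|$ may be replaced by its known upper bound. Let $\Lambda:=\{2^{-j}:2\le j\le12+\log_2T\}$. We use the following Chernoff bound. If a sequence of indicators has conditional means bounded by constants that sum to $\mu$, then its sum $S$ satisfies $\mathbb Ee^S\le e^{2\mu}$. Hence $S\le2\mu+L$ with probability at least $1-e^{-L}$.

## 3 Algorithms

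Our baseline is the following **version space learner**, which uses pairwise comparisons as in [7, 8, 13]. Initially $V_0:=H$. It queries $y_t$ if members of $V_{t-1}$ disagree on $x_t$, and otherwise synthesizes their common prediction. It forms $V_t$ by deleting every $h$ such that
$$\tilde M_t(h)-\tilde M_t(f)>\tfrac\lambda2N_t(h,f)+2L/\lambda\quad\text{for some }f\in V_{t-1},\ \lambda\in\Lambda .$$

Our first oracle learner is that of [5] with a different threshold.

**Algorithm 1.** For $t=1,\dots,T$, writing $\tilde M=\tilde M_{t-1}$ and $N=N_{t-1}$:

1. Let $h_t$ minimize $\tilde M$, and let $h_t'$ minimize it subject to $h_t'(x_t)\ne h_t(x_t)$.
2. For each $\lambda\in\Lambda$, compute $\phi_t(\lambda):=\max_h\{\lambda N(h,h_t)-\tilde M(h)+\tilde M(h_t)\}$. Set $\Delta_t:=\min_{\lambda\in\Lambda}\{\phi_t(\lambda)+4L/\lambda\}$.
3. Query $y_t$ if $h'_t$ exists and $\tilde M(h_t')-\tilde M(h_t)\le\Delta_t$. Otherwise synthesize $h_t(x_t)$.

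Each $\phi_t(\lambda)$ takes one oracle call, with weight $1-\lambda$ on examples that $h_t$ gets right and $1+\lambda$ on the others. It measures how far from $h_t$ a hypothesis of low error can lie. Localized thresholds go back to [17], and computing localized quantities by weighted ERM goes back to [4].

Our second learner may make $m\ge L^7$ errors. It runs in epochs of lengths $n=1,2,4,\dots$, the last cut off at round $T$. It keeps an estimate $\hat r\ge0$ of $r$, a hypothesis $\hat h$ with $\hat r(\hat h)=0$, and a radius $\epsilon$. Initially $\hat r\equiv0$ and $\epsilon=1$. For a *level* $z\in(0,n]$, define
$$R(h):=\hat r(h)+2\epsilon,\qquad B_z(h):=L\big(1+\sqrt{nz}\,R(h)\big).$$

**Peel$(z)$.** Let $U$ be the multiset of inputs seen in this epoch, including the current input $x_t$. Write $u(h):=|U\cap\mathrm{Dis}(h,\hat h)|$. Repeat the following trial until $16L$ consecutive trials fail.

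1. Give each $x\in U$ a fresh uniform sign $\sigma_x$. Find the $h$ maximizing $\sum_{x\in U\cap \mathrm{Dis}(h,\hat h)}\sigma_x-LB_z(h)$.
2. If $u(h)\ge B_z(h)^2$, remove $\mathrm{Dis}(h,\hat h)$ from $U$. Otherwise the trial fails.

We say that $x_t$ is *flagged at level $z$* if this run removes it.

**Algorithm 2.** In each round $t$ of an epoch of length $n$:

1. Run Peel at levels $1,2,4,\dots,n$. Let $z_t$ be the largest of these that flags $x_t$, or $1/2$ if none does. Also run Peel at level $z^\circ:=\min\{n,\ m/(L^7n\epsilon^2)\}$.
2. Let $R_t:=\min\{R(h):h(x_t)\ne\hat h(x_t)\}$ and $p_t:=\min\{1,\ L^8(z_t+1/R_t)/n\}$. Draw $I_t\sim\mathrm{Bernoulli}(p_t)$.
3. Query $y_t$ if $I_t=1$, or if $R_t\le3\epsilon$ and $x_t$ is flagged at level $z^\circ$. Otherwise synthesize $\hat h(x_t)$.

At the end of a full epoch, let $K$ count its rounds with $p_t=1$, and put
$$e(h):=\frac1n\sum_{t\text{ in the epoch}}\frac{I_t}{p_t}\mathbf 1[h(x_t)\ne y_t],\qquad\zeta:=\frac{L^2\sqrt{K+1}}n .$$
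Update $\hat h:=\arg\min e$, then $\hat r:=e-e(\hat h)$ and $\epsilon:=(\epsilon+\zeta)/8$. Note that $n\epsilon\ge1$ in every epoch.

Each optimization is affine in the predictions of $h$, so it takes one oracle call. There are $O(T^2L^2)$ calls in all. Informally, Peel removes regions until no good hypothesis has many disagreements left. What remains can be sampled sparsely and can contain few wrong labels. Related covers appear in [11, 14], importance weighting in [6, 14], and randomly perturbed oracle calls in [16].

## 4 Analysis: the lower bound

The first lemma collects the deviation bounds needed for the baseline and for Algorithm 1.

**Lemma 1.** *With probability at least $1-\delta/T$, for all minimizers $h^*$, all $h\in H$, all $\lambda\in\Lambda$ and all $t\le T$,*
$$M_t(h^*)-M_t(h)\le\tfrac\lambda2N_t(h,h^*)+2L/\lambda,\tag{1}$$
$$M_t(h)-M_t(h^*)\ge\lambda N_t(h,h^*)+t\big(r(h)-3\lambda d(h,h^*)\big)-L/\lambda.\tag{2}$$
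*Both also hold for $\tilde M_t$ if all labels synthesized so far agree with $h^*$.*

*Proof.* Let $\xi\in\{0,\pm1\}$ be the loss of $h$ minus the loss of $h^*$ on one example. Then $\mathbb E\xi=r(h)\geq0$ and $\mathbb E\xi^2=d(h,h^*)$. For $|a|\le1/2$ we have $e^{a-a^2}\le1+a$ and $e^a\le1+a+a^2$. These give, respectively,
$$\mathbb Ee^{-\lambda\xi/2-\lambda^2\xi^2/4}\le1,\qquad \mathbb Ee^{-\lambda\xi+\lambda^2\xi^2}\le e^{-\lambda r(h)+3\lambda^2d(h,h^*)}.$$
Markov's inequality and a union bound give (1) and (2). Replacing a label by that of $h^*$ cannot decrease $\xi$, as observed in [5]. ∎

By (1) and induction, the version space learner keeps every minimizer on this event, so it is $(0,\delta)$-sound.

We now build the hard instance. Given integers $k\ge1$, $w\ge70$ and $0\le m\le w^2/40$, set
$$v:=\max\{w,40m\},\quad s:=\lceil2^{11}k^2w^4/v^2\rceil,\quad T:=sv,\quad\mu:=128k^2w^2/T,\quad\beta:=w/v.$$
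Since $v\le w^2$, we have $\mu\le1/16$. Under $\mathcal D$ there are two kinds of points:

- Each of $a_1,\dots,a_k$ has mass $\mu/k$ and a uniformly random label.
- Each of $b_1,\dots,b_s$ has mass $(1-\mu)/s$ and a label of mean $-\beta$.

For $u\in\{\pm1\}^k$ and $0\le j\le s$, let $h_{u,j}(a_i):=u_i$, and let $h_{u,j}(b_i):=+1$ exactly when $i=j$. The class $H$ consists of all the $h_{u,j}$. Its minimizers are the $h_{u,0}$.

A version space refutes each $h_{u,j}$ quickly by comparing it with its neighbor $h_{u,0}$. The next lemma shows that the absence of a single such neighbor makes labeling far more expensive.

**Lemma 2.** *Let $H'\subset H$ contain every $h_{u,j}$ with $j\ge1$, but omit some $h_{u^\circ,0}$. Every learner that is $(m,1/16)$-sound for $H'$ has $\mathbb E_{\mathcal D}Q_T\ge5T/8$.*

*Proof.* Let $\eta:=1/(128kw)$. Obtain $\mathcal D'$ from $\mathcal D$ by giving the label of $a_i$ mean $\eta u^\circ_i$. Then $\mathrm{KL}(\mathcal D'\|\mathcal D)\le\mu\eta^2=1/(128T)$. By Pinsker's inequality, the two streams are within total variation distance $1/16$.

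Since $\eta\mu/k=\beta/s=w/T$, the error of $h_{u,j}$ under $\mathcal D'$ is a constant plus
$$\frac wT\Big(|\{i:u_i\ne u_i^\circ\}|+(1-\mu)\mathbf 1[j\ne0]\Big).$$
So the minimizers in $H'$ are $h_{u^\circ,1},\dots,h_{u^\circ,s}$. At each $b_j$, one of them predicts $+1$ and another predicts $-1$.

Let $F$ be the event that more than $2m$ labels are synthesized at $b_j$. Applying soundness to these two minimizers gives $\Pr_{\mathcal D'}[F]\le1/8$. Hence $\Pr_{\mathcal D}[F]\le3/16$.

The number $X$ of visits to $b_j$ is binomial with mean $\bar v=(1-\mu)v\ge\max\{64,32m\}$. Under $\mathcal D$, the expected number of labels synthesized at $b_j$ is at most
$$2m+\bar v\Pr[F]+\mathbb E(X-\bar v)_+\le\frac{\bar v}{16}+\frac{3\bar v}{16}+\frac{\sqrt{\bar v}}2\le\frac{5\bar v}{16}.$$
Summing over $j$ gives $\mathbb EQ_T\ge\frac{11}{16}(1-\mu)T\ge5T/8$. ∎

An oracle learner cannot check that all $2^k$ neighbors are present. Hiding one deleted element in this way is a familiar device in matroid oracle lower bounds [15].

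**Theorem 1.** *For all integers $k\ge1$, $w\ge70$ and $0\le m\le w^2/40$, the instance above has $T=\Theta\big(k^2w^4/(m+w)\big)$ and $|H|\le2^kT$. On this instance:*

1. *The version space learner has $\mathbb EQ_T=O(k^2Lw^2)$. In particular, $q=O(k^2Lw^2)$.*
2. *If an oracle learner is $(m,1/16)$-sound for every subclass of $H$ and makes at most $2^k/8$ calls in expectation, then $\mathbb EQ_T\ge T/2$.*

*Proof.* For $j\ge1$, apply (2) with $h=h_{u,j}$, $h^*=h_{u,0}$ and $\lambda\in\Lambda\cap(\beta/12,\beta/6]$. Here $r(h)=\beta d(h,h^*)$ and $d(h,h^*)\ge1/(2s)$, so
$$\tilde M_t(h)-\tilde M_t(h^*)\ge\lambda N_t(h,h^*)+t\beta/(4s)-L/\lambda .$$
On the event of Lemma 1, all such $h$ are therefore deleted once $t\ge144Ls/\beta^2$. After that, only the points $a_i$ are queried. Thus $\mathbb EQ_T\le\mu T+144Ls/\beta^2+2=O(k^2Lw^2)$.

For the second claim, run the learner on $H$ and $\mathcal D$. By averaging, some $h_{u^\circ,0}$ is returned with probability at most $1/8$. Now run the learner on $H\setminus\{h_{u^\circ,0}\}$ with the same stream, coins, size bound and tie-breaking order. The two runs coincide unless $h_{u^\circ,0}$ is returned in the first. By Lemma 2, the first run has $\mathbb EQ_T\ge5T/8-T/8$. ∎

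Take $k=\lceil\ln^2w\rceil$ and constant $\delta$. Then $2^k$ is superpolynomial in $T$ and $L=O(\log^2T)$, so the lower bound is at least $q^2/\big((m+\sqrt q)\,\mathrm{polylog}\,T\big)$. The case $m=0$ separates $T^{2/3}\,\mathrm{polylog}\,T$ from $T/2$.

The construction also gives a reason for $\theta^2$ to appear. Take $m=0$ and any $s\ge2^{11}k^2w$, which keeps $\mu\le1/16$. Then $\theta=s$ and $\mathrm{err}(h^*)=\mu/2$. The same proof shows that the version space learner makes $2\,\mathrm{err}(h^*)T+O(\theta L)$ queries. The oracle learners of Theorem 1 still query half the stream at the horizon $T=\mathrm{err}(h^*)\,\theta^2/(64k^2)$.

The obstacle remains when the class is given explicitly. For a Boolean formula $\varphi$ on $k-1$ variables, form $H_{\varphi,s}$ by deleting $h_{u,0}$ from $H$ whenever $\prod_iu_i=1$ and $(u_1,\dots,u_{k-1})$ satisfies $\varphi$.

**Theorem 2.** *Weighted ERM over $H_{\varphi,s}$ takes polynomial time. Suppose that for constants $\gamma,C>0$ some learner, given $(\varphi,s,T)$, runs in time $\mathrm{poly}(|\varphi|,s,T)$, is sound for $H_{\varphi,s}$, and has $\mathbb EQ_T=O(q^{3/2-\gamma}L^C)$ on every distribution, with $\delta=1/16$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

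*Proof.* The weighted error of $h_{u,j}$ is a sum of one term per coordinate of $u$ and one term depending on $j$. Optimize $u$ coordinatewise, which handles every $j\ge1$. For $j=0$, if this $u$ is deleted, flip its cheapest coordinate. The result is a second-best vector, and by parity it is not deleted.

For the reduction, use the instance above with $m=0$, so that $T\ge w^3$ and $L=O(k+\log w)$. We may assume $\gamma\le1$. If $\varphi$ is unsatisfiable, then $H_{\varphi,s}=H$, and Theorem 1 gives $\mathbb EQ_T\le w^{3-2\gamma}(kL)^{O(1)}$. This is at most $T/8$ when $w$ is a sufficiently large fixed polynomial in $k$. If $\varphi$ is satisfiable, Lemma 2 gives $\mathbb EQ_T\ge5T/8$. A constant number of simulated runs on $\mathcal D$ distinguishes the two cases. ∎

## 5 Analysis: the upper bounds

Both upper bounds rest on the fact that a small value of $q$ constrains the instance. Few points can have a small gap, and good hypotheses must disagree mostly inside a small core.

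**Lemma 3.**

1. *For every $g\ge1/T$, we have $\Pr[G(x)\le g]\le8qg$.*
2. *For every $z\in(0,T]$ there is a set $C_z$ with $\Pr[C_z]\le32q/z$ such that $\Pr[\mathrm{Dis}(h,h^*)\setminus C_z]\le64z\,r(h)^2$ for all $h\in H$.*

*Proof.* Fix a sound learner with $\mathbb EQ_T\le q$ and an integer $z\in[1,T]$. Let $\tau_z(x)$ be the sum over $t\le z$ of the probability that it queries $x$, when shown $x$ after $t-1$ rounds from $\mathcal D$. Then $\mathbb E\tau_z(x)\le q$.

*Part 1.* Put $p:=1/(2z)$, and fix a point $x$ with $G(x)\le p$ and a label $y$. Under the mixture of $\mathcal D$ with weight $1-p$ and the example $(x,y)$ with weight $p$, the minimizers predict $y$ at $x$.

Let $\pi_t$ be the probability that the learner synthesizes $-y$ when shown $x$ after $t-1$ rounds from $\mathcal D$. Splitting on the first draw of the added example, soundness gives
$$\sum_{t\le z}(1-p)^{t-1}p\,\pi_t\le1/16 .$$
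Hence $\sum_{t\le z}\pi_t\le z/4$. This holds for both labels, so $\tau_z(x)\ge z/2$. Therefore $\Pr[G\le1/(2z)]\le2q/z$. For $g\le1/4$, take $z=\lfloor1/(2g)\rfloor$. For larger $g$ the claim is trivial.

*Part 2.* Let $C_z:=\{\tau_z>z/8\}\cup\{G\le1/z\}$, which has mass at most $16q/z$. Suppose that $S:=\mathrm{Dis}(h,h^*)\setminus C_z$ has mass $\rho>64z\,r(h)^2$. Since $S$ is nonempty, $r(h)>1/z$. With $\lambda:=2r(h)/\rho$, it follows that
$$z\rho>64,\qquad\lambda<1/32,\qquad z\lambda^2\rho<1/16 .$$

Let $\mathcal D'$ have density proportional to $\psi:=1-\lambda yh^*(x)\mathbf 1[x\in S]$ with respect to $\mathcal D$. Then
$$\mathrm{KL}(\mathcal D\|\mathcal D')=\ln\mathbb E\psi-\mathbb E\ln\psi\le\mathbb E(\psi-1)^2=\lambda^2\rho .$$
So the first $z$ rounds under the two distributions are within total variation distance $1/4$. Also, for every $f\in H$,
$$(\mathbb E\psi)\big(\mathrm{err}_{\mathcal D'}(f)-\mathrm{err}_{\mathcal D'}(h^*)\big)=r(f)-\lambda\Pr[S\cap\mathrm{Dis}(f,h^*)].$$
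The right side equals $-\lambda\rho/2$ for $f=h$. If $f$ is a minimizer for $\mathcal D'$, the set $S':=S\cap\mathrm{Dis}(f,h^*)$ therefore has mass $\rho'\ge\rho/2$.

Consider the first $z$ rounds under $\mathcal D$.

- The learner contradicts $h^*$ with probability at most $1/16$.
- It contradicts $f$ with probability at most $1/16+1/4$.
- Fewer than $z\rho'/2$ inputs fall in $S'$ with probability at most $1/8$, by Chebyshev's inequality.

If none of these happens, it queries at least $z\rho'/2$ points of $S'$. Thus $\mathbb E[\tau_z\mathbf 1_{S'}]\ge z\rho'/4$, contradicting $\tau_z\le z/8$ on $S'$.

For non-integer $z>1$ use $C_{\lfloor z\rfloor}$, and for $z<1$ use $\mathcal X$. ∎

**Theorem 3.** *For every finite $H$, Algorithm 1 is $(0,\delta)$-sound and makes $O(\log T)$ oracle calls per round. On every distribution, $\mathbb EQ_T=O(q^{3/2}L\log T)$.*

*Proof.* Work on the event of Lemma 1, and assume inductively that earlier synthesized labels agree with $h^*$. Let $E:=\tilde M(h^*)-\tilde M(h_t)$. The definition of $\phi_t$ gives $\lambda N(h^*,h_t)\le\phi_t(\lambda)+E$. By (1),
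$$E\le\tfrac12(\phi_t(\lambda)+E)+2L/\lambda\quad\text{for all }\lambda\in\Lambda,$$
so $E\le\Delta_t$. If $h^*(x_t)\ne h_t(x_t)$, then $\tilde M(h'_t)\le\tilde M(h^*)$ and the label is queried. This proves soundness.

Lemma 3 with $z=\min\{T,\sqrt q/r(h)\}$ gives $d(h,h^*)\le96\sqrt q\,r(h)+32q/T$. Since $q\le2T$, there is a $\lambda\in\Lambda$ with $1/2<576\sqrt q\,\lambda\le1$. For this $\lambda$, (2) gives
$$\tilde M(h)-\tilde M(h^*)\ge\lambda N(h,h^*)+(t-1)r(h)/2-\Gamma,\tag{3}$$
where $\Gamma:=96\lambda q+L/\lambda=O(\sqrt qL)$.

Taking $h=h_t$ shows that $\lambda N(h_t,h^*)\le\Gamma$. The triangle inequality for $N$ and (3) then give $\phi_t(\lambda)\le2\Gamma$, so $\Delta_t\le6\Gamma$. If $y_t$ is queried and $t\ge2$, then by (3) both $h_t$ and $h'_t$ have excess error at most $14\Gamma/(t-1)$. One of them disagrees with $h^*$ at $x_t$, so $G(x_t)\le14\Gamma/(t-1)$. By Lemma 3,
$$\mathbb EQ_T\le2+\sum_{t=2}^T\frac{112\,q\Gamma}{t-1}=O(q^{3/2}L\log T).\qquad∎$$

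In comparison, the explicit threshold of [5], counted in mistakes, is $5(\ell_t+\sqrt{\ell_tQ_t})$ with $\ell_t=\ln(|H|t/\delta)$. Take $s$ equally likely points labeled $-1$, let $H$ contain the all-negative hypothesis and the $s$ singletons, and let $T=s^2$. As in Theorem 1, $q=O(sL)$. The error difference at $x_{t+1}$ is at most its number of earlier visits. With probability at least $1-\delta$, this number is at most $2t/s+5\ell_t$ for all $t$. By induction, that threshold then queries all $s^2$ labels.

We turn to Algorithm 2. Its invariant is
$$|\hat r(h)-r(h)|\le r(h)/2+\epsilon\quad\text{for all }h\in H.\tag{4}$$
This implies, for all $h$,
$$r(h)\le2R(h),\qquad r(\hat h)\le2\epsilon\le R(h),\qquad R(h)\le3(r(h)+\epsilon).\tag{5}$$

The next lemma says that Peel leaves few disagreements and flags few points. Its proof converts a leave-one-out bound into a high-probability bound by a backward martingale, as in [1].

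**Lemma 4.** *Condition on the start of an epoch and fix a level $z\in(0,n]$.*

1. *With probability at least $1-(T^2+|H|)e^{-L}$, for every $h$, at most $2L^5(1+nzR(h)^2)$ rounds of the epoch have $x_t\in\mathrm{Dis}(h,\hat h)$ unflagged at level $z$.*
2. *If (4) holds, each $x_t$ is flagged at level $z$ with probability at most $65q/z$.*

*Proof.* Write $B=B_z$. Call a run of Peel *complete* if it ends with $u(f)<4L^2B(f)^2$ for all $f$.

Suppose some $f$ violates this inequality at the start of a trial. By the Paley–Zygmund inequality and symmetry, its sum of signs is at least $\sqrt{u(f)}/2$ with probability at least $3/32$. In that case the maximum in the trial is nonnegative. By Hoeffding's inequality, the probability that any $h$ with $u(h)<B(h)^2$ has a nonnegative objective is at most $|H|e^{-L^2/2}\le1/32$. So the trial succeeds with probability at least $1/16$. Since $U$ takes at most $T$ nonempty values, a run is incomplete with probability at most $Te^{-L}$.

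Number the rounds within the epoch by $i$, and fix $h$. Let $A_i$ indicate that run $i$ is complete and leaves $x_i\in\mathrm{Dis}(h,\hat h)$ unflagged. The law of a run's final $U$ depends only on the multiset of its inputs. Condition on the multiset $\{x_1,\dots,x_i\}$, on the later inputs, and on the outputs of run $i$ and all later runs. This determines $A_j$ for $j>i$ and leaves $x_i$ uniform in the multiset. So $A_i$ has conditional mean at most $4L^2B(h)^2/i$. The Chernoff bound, applied in reverse order, gives
$$\sum_iA_i\le8L^2B(h)^2(1+\ln T)+L\le L^3B(h)^2\le2L^5(1+nzR(h)^2)$$
with probability at least $1-e^{-L}$. A union bound over hypotheses and runs proves part 1.

For part 2, Lemma 3 and (5) give $\Pr[\mathrm{Dis}(h,\hat h)\setminus C_z]\le320zR(h)^2$. So, with probability at least $1-|H|e^{-L}$, each such set contains at most $640nzR(h)^2+L\le B(h)^2/2$ inputs of the epoch. On this event, at least half the points removed by any trial lie in $C_z$. By exchangeability, the probability of flagging $x_i$ is the expected fraction of points removed in run $i$. This is at most $2\Pr[C_z]+|H|e^{-L}\le65q/z$. ∎

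Having few unflagged disagreements keeps the importance-weighted estimates accurate, which maintains the invariant.

**Lemma 5.** *With probability at least $1-\delta/T$, every epoch satisfies (4) at its start and satisfies part 1 of Lemma 4 at all levels used.*

*Proof.* The invariant holds initially. Consider a full epoch that starts with (4) and satisfies part 1 of Lemma 4 at all its levels. Fix $h$ and write $R=R(h)$.

Consider the rounds with $x_t\in\mathrm{Dis}(h,\hat h)$ and $p_t<1$, and let $W$ be the sum of $1/p_t$ over them. In such a round, $x_t$ is unflagged at level $2z_t\le n$, and $1/p_t\le L^{-8}n\min\{1/z_t,R\}$. Since $nR\ge1$, the rounds with $z_t=z$ contribute at most
$$2L^5(1+2nzR^2)\cdot L^{-8}n\min\{1/z,R\}\le6L^{-3}n^2R^2$$
to $W$. There are at most $L/6$ values of $z$, so $W\le n^2R^2/L^2$.

Let $\xi_t$ be the loss of $h$ minus the loss of $\hat h$ on $(x_t,y_t)$. Given the examples and the runs of Peel, the coins $I_t$ are independent. With probability $1-O(e^{-L})$, Bernstein's inequality gives
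$$\Big|\sum_t(I_t/p_t-1)\xi_t\Big|=O\big(\sqrt{LW}+L^{-7}nR\big).$$
At most $K+W$ of the $\xi_t$ are nonzero. With probability $1-O(e^{-L})$, the binomial lower tail gives $n\,d(h,\hat h)\le2(K+W+L)$, and Bernstein's inequality then gives
$$\Big|\sum_t\xi_t-n\big(r(h)-r(\hat h)\big)\Big|=O\big(\sqrt{L(K+W)}+L\big).$$

Put $e_0:=e(\hat h)-r(\hat h)$, using the old $\hat h$. Combining these bounds with (5), and using that $c$ is large, we get for all $h$
$$|e(h)-e_0-r(h)|=O\big(R(h)/\sqrt L+\zeta/L\big)\le\frac{r(h)+\epsilon+\zeta}{16}.$$
Hence $|\min e-e_0|\le(\epsilon+\zeta)/16$, and the updated $\hat r$ satisfies (4) with radius $(\epsilon+\zeta)/8$. A union bound over epochs, levels and hypotheses finishes the proof. ∎

**Theorem 4.** *For every finite $H$ and every $m\ge L^7$, Algorithm 2 is $(m,\delta)$-sound. On every distribution,*
$$\mathbb EQ_T=O\Big(L^{21}\Big(q+\frac{q^2}{m+\sqrt q}\Big)\Big).$$

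*Proof.* On the event of Lemma 5, $R(h^*)\le3\epsilon$. A wrong synthesized label has $x_t\in\mathrm{Dis}(h^*,\hat h)$, and hence $R_t\le3\epsilon$. So $x_t$ must be unflagged at level $z^\circ$. An epoch has at most $2L^5(1+9nz^\circ\epsilon^2)\le20m/L^2$ such rounds. There are at most $L$ epochs, which proves soundness.

To count queries, we may discard all epochs from the first one in which (4) fails. They contribute at most $1$ in expectation. All expectations below are restricted to the remaining epochs.

By (5), $G(x_t)\le2R_t$, and also $R_t\ge1/T$. Lemma 3 gives
$$\mathbb E[1/R_t]\le1+\int_1^T\Pr[G\le2/a]\,da=O(qL).$$
Lemma 4 gives $\mathbb Ez_t\le\frac12+\sum_z z\cdot65q/z=O(qL)$, where the sum is over the levels $1,2,4,\dots,n$. Therefore $\mathbb E\sum_tp_t=O(qL^9)$ in each epoch. This bounds both $\mathbb EK$ and the expected number of queries with $I_t=1$.

From one epoch to the next, $n\epsilon$ becomes $(n\epsilon+L^2\sqrt{K+1})/4$. By induction, $\mathbb E(n\epsilon)^2=O(qL^{13})$ in every epoch.

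Every other query requires both $G(x_t)\le6\epsilon$ and a flag at level $z^\circ$. By Lemmas 3 and 4, the expected number of these in an epoch, given its start, is at most
$$\min\big\{48q\,n\epsilon,\ \ 65q\big(1+L^7(n\epsilon)^2/m\big)\big\}.$$
Taking expectations and summing over epochs gives the bound. ∎

Use Algorithm 1 when $m<L^7$ and Algorithm 2 otherwise; neither needs to know $q$. For $m\le q$, together they match the lower bound of Theorem 1 up to factors polynomial in $L$. We have not optimized these factors, and the sharp dependence on $\log|H|$ remains open.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

[2] I. Attias, S. Hanneke, and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.

[3] M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. In *ICML*, 2006.

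[4] P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4), 2005.

[5] A. Beygelzimer, D. Hsu, J. Langford, and T. Zhang. Active learning with an ERM oracle. Manuscript.

[6] A. Beygelzimer, D. Hsu, J. Langford, and T. Zhang. Agnostic active learning without constraints. In *NIPS*, 2010.

[7] T. Cao and A. Krishnamurthy. Disagreement-based combinatorial pure exploration: Sample complexity bounds and an efficient algorithm. In *COLT*, 2019.

[8] S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. In *NIPS*, 2007.

[9] R. Gelbhart and R. El-Yaniv. The relationship between agnostic selective classification, active learning and the disagreement coefficient. *JMLR*, 20, 2019.

[10] S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

[11] S. Hanneke. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

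[12] E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

[13] B. Huang, S. Salgia, and Q. Zhao. Disagreement-based active learning in online settings. arXiv:1904.09056, 2019.

[14] T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, and R. Schapire. Efficient and parsimonious agnostic active learning. In *NIPS*, 2015.

[15] P. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11(1), 1982.

[16] J. Katz-Samuels, J. Zhang, L. Jain, and K. Jamieson. Improved algorithms for agnostic pool-based active classification. In *ICML*, 2021.

[17] V. Koltchinskii. Rademacher complexities and bounding the excess risk in active learning. *JMLR*, 11, 2010.

[18] Y. Wiener and R. El-Yaniv. Agnostic pointwise-competitive selective classification. *JAIR*, 52, 2015.
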